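\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ap}{\textsc{anchored-pull}}

\title{Interleaved Schedules and\\ Tight Conductance Bounds for Quasirandom Rumor Spreading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quasirandom rumor spreading, each vertex calls its neighbors in a cyclic order chosen by an adversary, and only its starting position is random. Doerr, Friedrich and Sauerwald [SODA08, TALG14] proved logarithmic broadcast times for several graph families, and left open the case of regular graphs of constant conductance. We settle this problem with the optimal dependence on the conductance: on every regular graph with $n$ vertices and conductance $\phi$, and for all cyclic orders, the quasirandom push protocol finishes in $\bigO(\phi^{-1}\log n)$ rounds with high probability. On irregular graphs, we prove the same bound for push--pull when the minimum degree is at least $C\phi^{-1}\log n$, and we show that this condition is tight up to the constant $C$. The proof treats the protocol as an interleaved schedule, in the sense of the work of Papadigenopoulos and Caramanis on blocking bandits, and bounds the progress of each round by the correlation gap of matroid rank functions.
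\end{abstract}

\section{Introduction}

{\em Randomized rumor spreading} is a basic method for broadcasting in a network without central coordination \cite{Dem87,FPRU90}. In each round, every vertex calls a uniformly random neighbor, and the rumor travels along the calls. We refer to this as the {\em fully random} model. Its speed is controlled by the {\em conductance} $\phi$ of the graph. On a regular graph with $n$ vertices, $\bigO(\phi^{-1}\log n)$ rounds suffice with high probability \cite{MS08,Sau10}. The same is true of every graph if the rumor can cross a call in both directions \cite{Gia11}.

Doerr, Friedrich and Sauerwald \cite{DFS08,DFS14} proposed a variant in which each vertex makes one random choice in total.

\begin{problem}[Quasirandom Rumor Spreading]\label{prob:qrs}
Let $G=(V,E)$ be a connected simple graph on $n\ge2$ vertices, in which $v$ has neighborhood $\Gamma(v)$ and degree $d_v$. An adversary gives each vertex a cyclic {\em list}, that is, a bijection $\pi_v:\Z_{d_v}\to\Gamma(v)$. Each vertex then draws an independent uniform {\em offset} $r_v\in\Z_{d_v}$, and in round $t=1,2,\dots$ it calls $\pi_v(r_v+t)$. Initially, only a {\em source} vertex is informed. Under {\em push}, a caller that was informed before the round informs its callee. Under {\em pull}, a callee that was informed before the round informs its caller. Under {\em push--pull}, both rules apply. The goal is to bound the number of rounds until all vertices are informed.
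\end{problem}

The protocol can use whatever order the adjacency lists are already stored in, and a vertex never repeats a neighbor before it has tried all the others.\footnote{In the original description of the push protocol, a vertex draws its starting position when it is first informed. This gives the same process, since $r_v$ has no effect before that moment and can be revealed then (see \cite{DFS14}).} In experiments it is typically faster than its fully random counterpart \cite{DFKS11}.

The analysis is harder, because one call of a vertex determines all its other calls. Logarithmic bounds are known for specific graphs, and for graphs in which small sets expand by a factor proportional to the degree. For an arbitrary $d$-regular graph of constant conductance, the general bounds of \cite{DFS14} give only $\bigO(\min\{d\log n,\,n\})$. The concluding section of \cite{DFS14} singles out this class as an open problem: {\em does quasirandom push match the $\bigO(\log n)$ bound of fully random push on regular graphs of constant conductance?} To the best of our knowledge, the question has remained unanswered.

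We show that it does, and that the whole $\bigO(\phi^{-1}\log n)$ bound carries over, for every degree and every conductance. We also determine, up to a constant factor, the minimum degree that is needed when the graph is not regular.

\subsection{Related Work}

Doerr, Friedrich and Sauerwald \cite{DFS08,DFS09,DFS14} prove that quasirandom push takes $\bigO(\log n)$ rounds on complete graphs, hypercubes, connected Erd\H{o}s--R\'enyi graphs, and a class of strong expanders that includes Ramanujan graphs. For a general graph of maximum degree $\Delta$, they give the bounds $\Delta\cdot\mathrm{diam}(G)$ and $2n-3$. On the complete graph, even the leading constant agrees with the fully random model \cite{ADHP09,FH09}.

In the fully random model, the conductance bound for regular graphs follows from the work of Mosk-Aoyama and Shah \cite{MS08} and Sauerwald \cite{Sau10}. For push--pull on general graphs, Chierichetti, Lattanzi and Panconesi \cite{CLP10} prove an almost tight bound, and Giakkoupis \cite{Gia11} proves the tight one. These analyses use fresh randomness in every round. We borrow two devices from this literature: the time reversal between push and pull \cite{Sau10,CLP10}, which also underlies the backward analysis in \cite{DFS14}, and the idea of routing the rumor through a vertex of maximum degree \cite{Gia11}.

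Other protocols save randomness by using hash functions or pseudorandom generators \cite{GSSW12,GS15}, or avoid it by exchanging vertex identifiers \cite{Hae15}. They attach additional information to the messages, and their guarantees do not apply to Problem~\ref{prob:qrs}.

Our approach comes from {\em blocking bandits}. Building on a rounding technique of Kleinberg and Immorlica \cite{KI18}, Papadigenopoulos and Caramanis \cite{PC21} let each arm follow a periodic sequence with an independent uniform offset, a method they call {\em interleaved scheduling}. Although the schedule is rigid in time, the set of arms offered in any one round has a product distribution. The {\em correlation gap} \cite{CCPV07} then bounds the expected matroid rank of that set from its marginals alone. Rumor spreading is not considered in \cite{PC21}.

\subsection{Our Contributions}

Let $\delta$ and $\Delta$ be the minimum and maximum degree of $G$. Throughout the paper we fix $\beta>0$ and set
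\[
T=\left\lceil \frac{81(\beta+6)\ln n}{\phi}\right\rceil .
\]
We have not tried to optimize the constants. Our main result answers the question of \cite{DFS14}.

\begin{theorem}\label{thm:regular}
Let $G$ be a regular graph with arbitrary lists. With probability at least $1-n^{-\beta}$, quasirandom push informs all vertices within $3T=\bigO(\phi^{-1}\log n)$ rounds. This holds simultaneously for every source and for every round in which the rumor might start. The same statement is true of quasirandom pull.
\end{theorem}

The bound is optimal, since there are regular graphs of diameter $\Omega(\phi^{-1}\log n)$ (Appendix~\ref{app:diameter}). Note also that a single draw of the offsets serves all future rumors.

The calls in Problem~\ref{prob:qrs} form an interleaved schedule, so we would like to argue one round at a time, as in \cite{PC21}. There, however, the objective of a round does not depend on the earlier rounds. Here it does, and conditioning on the past can remove almost all the useful randomness. We overcome this in two steps.

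First, we slow the process down. A vertex accepts the rumor only from a few informed neighbors, its {\em anchors}, which lie far apart in its list. Each anchor then tests a new value of the offset in every round. As a result, the vertices that join in a round have a product distribution with known lower bounds on the marginals, {\em even conditionally on the past}.

Second, we change the measure of progress. We cut each list into blocks, and count the blocks that contain an informed vertex, up to a cap. This is a sum of matroid rank functions, and the correlation gap shows that it grows at a rate proportional to $\phi$. When it reaches its maximum, the informed vertices may still be few. However, they are spread so evenly that $2T$ further rounds complete the broadcast.

The same argument applies to irregular graphs whose degrees are either comparable or large.

\begin{theorem}\label{thm:general}
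Let $G$ be a graph with $\delta\ge\min\{\Delta/2,\,8T\}$ and arbitrary lists. With probability at least $1-n^{-\beta}$, quasirandom push--pull informs all vertices within $6T=\bigO(\phi^{-1}\log n)$ rounds, from every source.
\end{theorem}

The fully random bound of \cite{Gia11} needs no condition on the degrees. In the quasirandom model a condition is necessary, and $\phi^{-1}\log n$ is the correct order for the minimum degree.

\begin{theorem}\label{thm:lower}
For all integers $h\ge1$ and $6\le\ell\le64^h$, there is a graph with $n=\Theta(64^{5h})$ vertices, conductance $\phi=\frac1{2\ell+1}$ and minimum degree at least $\frac{\ln n}{48\phi}$ that has the following property. For suitable lists and any source, quasirandom push--pull needs more than $\frac12n^{1/5}$ rounds with probability $1-\exp(-\Omega(n^{1/5}))$.
\end{theorem}

Proofs that do not appear in the main text are given in the Appendix.

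\section{Preliminaries on Conductance and Submodular Functions}\label{sec:prelim}

For $p\in[0,1]^V$, we write $R\sim p$ for the random set that contains each $u\in V$ independently with probability $p_u$. For a vector $z$ and a set $A$, we write $z(A)=\sum_{u\in A}z_u$.

\paragraph{Conductance and fractional cuts.}
Let $\vol(S)=\sum_{v\in S}d_v$ and $m=\vol(V)$, and let $e(S)$ be the number of edges with exactly one endpoint in $S$. The conductance of $G$ is
\[
\phi=\min_{\emptyset\ne S\subsetneq V}\frac{e(S)}{\min\{\vol(S),\,m-\vol(S)\}}\in(0,1].
\]
We need a version of this inequality for fractional sets.

\begin{lemma}[Fractional cuts]\label{lem:cut}
For $x\in[0,1]^V$, let $X=\sum_v d_vx_v$ and
\[
\cut(x)=\sum_{v\in V}\sum_{u\in\Gamma(v)}x_u(1-x_v),\qquad
\sigma(x)=\sum_{v\in V}d_vx_v(1-x_v).
\]
Then $\cut(x)\ge\sigma(x)$ and $\cut(x)\ge\frac\phi2\cdot\frac{X(m-X)}{m}$.
\end{lemma}

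\paragraph{Rank functions and the correlation gap.}
A function $g:2^V\to\mathbb{R}$ is submodular if $g(A\cup B)+g(A\cap B)\le g(A)+g(B)$ for all $A,B$. The rank function of a matroid is monotone and submodular. We only use {\em truncated partition matroids}. Given disjoint subsets of $V$ and an integer $k\ge0$, the rank of $A$ in such a matroid is the smaller of $k$ and the number of these subsets that meet $A$.

\begin{lemma}[Correlation gap \cite{CCPV07}]\label{lem:gap}
Let $g$ be the rank function of a matroid on $V$. Let $z,p\in[0,1]^V$ satisfy $z\le p$ coordinatewise and $z(A)\le g(A)$ for all $A\subseteq V$. Then $\E_{R\sim p}[g(R)]\ge\left(1-\frac1e\right)z(V)$.
\end{lemma}

This is the form used for matroid blocking bandits in \cite{PC21}. The vector $z$ is a convex combination of independent sets \cite{Sch03}, so the concave closure of $g$ at $z$ is at least $z(V)$. By \cite{CCPV07}, independent sampling from $z$ attains a $(1-\frac1e)$-fraction of the concave closure, and monotonicity allows us to replace $z$ by $p$.

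The next lemma follows from the standard self-bounding property of submodular functions \cite{BLM13,Von10}.

\begin{lemma}\label{lem:reciprocal}
Let $F>0$, and let $g$ be monotone submodular with $g(\emptyset)=0$ and $g(\{u\})\le F$ for all $u$. Let $Z=g(R)$ for $R\sim p$, and let $\mu=\E[Z]$. Then $\E\left[\frac{Z}{F+Z}\right]\ge\frac{\mu}{2F+\mu}$.
\end{lemma}

\section{Quasirandom Pull}\label{sec:pull}

In this section we prove the following statement, from which both upper bounds are derived.

\begin{theorem}\label{thm:pull}
Suppose that $\delta\ge\min\{\Delta/2,\,8T\}$, and let $w$ be a vertex of degree $\Delta$. For any lists, quasirandom pull with source $w$ informs all vertices within $3T$ rounds with probability at least $1-n^{-\beta-2}$.
\end{theorem}

We begin with two examples, not needed for the proof, that show why the direct approaches fail.

\begin{remark}
The analysis of fully random pull uses the fact that an uninformed vertex with $k$ informed neighbors out of $d$ is informed in the next round with probability $k/d$. Suppose now that these $k\le d/2$ neighbors are consecutive in its list and were all informed in the same round. The next call succeeds with probability $k/d$. If it fails, the following call reaches one of them with conditional probability only $1/(d-k)$.
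\end{remark}

\begin{remark}
The quasirandom model can be much slower than the fully random one, so no general coupling is available. An irregular example appears in \cite{DFS14}; here is a regular one. Take two cliques on $d+1$ vertices, where $d=8k^2$. Choose $a_1,\dots,a_k$ in the first and $b_1,\dots,b_k$ in the second. For all $i\neq j$, delete the edges $a_ia_j$ and $b_ib_j$ and add $a_ib_j$. Once the first side is informed, fully random push crosses with constant probability per round, and it finishes in $\bigO(\log n)$ rounds. If the crossing edges are consecutive in each list, then the probability that any $a_i$ uses one during the first $k=\Omega(\sqrt n)$ quasirandom rounds is at most $k\cdot 2k/d=\frac14$.
\end{remark}

We call a subset of $\Gamma(v)$ {\em separated} if the positions of any two of its members in the list of $v$ are at cyclic distance at least $2T$. The following process uses the same calls as the protocol, but ignores some of the successful ones. It serves only the analysis.

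\begin{algorithm}[\ap]\label{alg:ap}
Let $S_0=\{w\}$, and let $P_0(v)=\emptyset$ for all $v$. In round $t=1,\dots,2T$, each vertex $v\notin S_{t-1}$ extends $P_{t-1}(v)$ to a maximal separated subset $P_t(v)$ of $\Gamma(v)\cap S_{t-1}$, by scanning its list greedily from position $0$. The members of $P_t(v)$ are the {\em anchors} of $v$. The set $S_t$ consists of $S_{t-1}$ and all vertices $v\notin S_{t-1}$ that call one of their anchors in round $t$.
\end{algorithm}

\subsection{Correctness and conditional independence}

Anchors in round $t$ belong to $S_{t-1}$, so induction on $t$ gives the following.

\begin{fact}\label{fact:correct}
Under quasirandom pull with source $w$, every vertex of $S_t$ is informed by the end of round $t$.
\end{fact}

Let $H_t=(S_0,\dots,S_t)$ be the {\em history} of \ap. The next lemma is the conditional form of the product property of interleaved schedules.

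\begin{lemma}\label{lem:fresh}
Let $1\le t\le2T$. Conditioned on $H_{t-1}$, the vertices outside $S_{t-1}$ join $S_t$ independently, and each such vertex $v$ joins with probability at least $|P_t(v)|/d_v$.
\end{lemma}

\begin{proof}
Fix a value of $H_{t-1}$ that has positive probability. It determines $P_s(v)$ for all $s\le t$ and $v\notin S_{s-1}$. Let
\[
Q_s(v)=\{\,j-s \bmod d_v \;:\; \pi_v(j)\in P_s(v)\,\}
\]
be the set of offsets for which $v$ calls an anchor in round $s$. By induction on the rounds, the offsets produce the fixed history if and only if, for each $v$ and each $s\le t-1$ with $v\notin S_{s-1}$, we have $r_v\in Q_s(v)$ exactly when $v\in S_s$. Each of these conditions involves a single offset. Hence the offsets remain independent after the conditioning. Moreover, for $v\notin S_{t-1}$, the offset $r_v$ is uniform on the complement of $Q_1(v)\cup\dots\cup Q_{t-1}(v)$.

Since $|Q_t(v)|=|P_t(v)|$, it remains to show that $Q_t(v)$ is disjoint from $Q_s(v)$ for $s<t$. Suppose that $j-t\equiv j'-s \pmod{d_v}$, where $\pi_v(j)\in P_t(v)$ and $\pi_v(j')\in P_s(v)\subseteq P_t(v)$. The cyclic distance between $j$ and $j'$ is at most $t-s<2T$, so $j=j'$ by separation. Then $d_v$ divides $t-s$, and $\pi_v(j)$ was an anchor throughout the rounds $s,\dots,t-1$, of which there are at least $d_v$. In one of them $v$ called this anchor, which contradicts $v\notin S_{t-1}$.
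\end{proof}

\subsection{The rank potential and the broadcast time}

If $d_v<4T$, we regard the whole list of $v$ as one {\em block}. Otherwise, we cut it into $\lfloor d_v/(2T)\rfloor$ blocks of consecutive entries, each of size between $2T$ and $4T$. Let $b_v(S)$ be the number of blocks of $v$ that meet $S$.

\begin{definition}[Rank potential]
For $v\in V$ and $S\subseteq V$, define
\[
\kappa_v=\left\lceil\frac{d_v}{16T}\right\rceil,\qquad
\rk_v(S)=\min\{\kappa_v,\,b_v(S)\},\qquad
f(S)=\sum_{v\in V}\rk_v(S),\qquad
K=\sum_{v\in V}\kappa_v .
\]
\end{definition}

Each $\rk_v$ is the rank function of a truncated partition matroid. Thus $f$ is monotone submodular, and $f\le K$. We record two simple facts. The first says that rank provides anchors, and the second describes the caps $\kappa_v$.

\begin{fact}\label{fact:anchors}
For $1\le t\le 2T$ and $v\notin S_{t-1}$, we have $|P_t(v)|\ge\frac13\rk_v(S_{t-1})$.
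\end{fact}

\begin{fact}\label{fact:caps}
(a) If $\kappa_v\ge2$, then $4T\kappa_v\le d_v/2$. (b) If $\delta\ge\min\{\Delta/2,\,8T\}$, then there is $\lambda>0$ such that $\lambda d_v\le\kappa_v\le2\lambda d_v$ for all $v$.
\end{fact}

Part (b) is the only place where the degree condition is used, and we assume this condition for the rest of the section. We can now bound the progress of one round.

\begin{lemma}\label{lem:drift}
Let $1\le t\le2T$ and $F=f(S_{t-1})$. Then
\[
\E\left[f(S_t)-F\mid H_{t-1}\right]\ \ge\ \frac{\phi}{40}\cdot\frac{F(K-F)}{K}.
\]
\end{lemma}

\begin{proof}
Condition on $H_{t-1}$. Write $S=S_{t-1}$, $R=S_t\setminus S$, and $x_v=\rk_v(S)/\kappa_v$ for all $v\in V$. By Lemma~\ref{lem:fresh} and Facts~\ref{fact:anchors} and~\ref{fact:caps}(b), we have $R\sim p$ for a vector $p$ with
\begin{equation}\label{eq:marginal}
p_u\ \ge\ \frac{\kappa_ux_u}{3d_u}\ \ge\ \frac{\lambda x_u}{3}\qquad\text{for all }u\notin S.
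\end{equation}

Fix a vertex $v$ with $x_v<1$. Exactly $\kappa_vx_v$ of its blocks meet $S$. Call the other blocks {\em free}, and let $U_v$ be their union. We claim that
\begin{equation}\label{eq:lost}
|\Gamma(v)\setminus U_v|\ \le\ \frac{d_vx_v}{2}.
\end{equation}
If $x_v=0$, both sides vanish. Otherwise $0<\rk_v(S)<\kappa_v$, so $\kappa_v\ge2$. The left side is then at most $4T\kappa_vx_v$, and Fact~\ref{fact:caps}(a) gives the claim.

The gain in rank at $v$ from adding a set $A$ is
\[
g_v(A)=\rk_v(S\cup A)-\rk_v(S)=\min\big\{\kappa_v(1-x_v),\ \text{number of free blocks that meet }A\big\},
\]
which is again a matroid rank function. Let $z_u=\frac\lambda3x_u(1-x_v)$ for $u\in U_v$, and $z_u=0$ elsewhere. We check the hypotheses of Lemma~\ref{lem:gap}.
\begin{itemize}
\item Since $U_v\cap S=\emptyset$, inequality \eqref{eq:marginal} gives $z\le p$.
\item We have $z(V)\le\lambda d_v(1-x_v)\le\kappa_v(1-x_v)$.
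\item Every free block $B$ has $z(B)\le\lambda|B|\le\kappa_v|B|/d_v\le1$. The last step follows from $|B|\le d_v$ if $\kappa_v=1$, and from $|B|\le4T$ and Fact~\ref{fact:caps}(a) otherwise.
\end{itemize}
The last two items imply $z(A)\le g_v(A)$ for all $A$. Lemma~\ref{lem:gap} and \eqref{eq:lost} now yield
\[
\E[g_v(R)]\ \ge\ \left(1-\frac1e\right)\frac\lambda3\,(1-x_v)\Bigg(\sum_{u\in\Gamma(v)}x_u-\frac{d_vx_v}2\Bigg).
\]
For a vertex with $x_v=1$, both the gain and the right side are zero. We sum over all $v$ and apply the two parts of Lemma~\ref{lem:cut} in turn:
\[
\E[f(S_t)-F]\ \ge\ \left(1-\frac1e\right)\frac\lambda3\left(\cut(x)-\frac{\sigma(x)}2\right)
\ \ge\ \left(1-\frac1e\right)\frac\lambda6\cut(x)
\ \ge\ \frac{\phi\lambda}{20}\cdot\frac{X(m-X)}m .
\]
Finally, Fact~\ref{fact:caps}(b) gives $F\le2\lambda X$ and $K-F\le2\lambda(m-X)$. The function $ab/(a+b)$ is non-decreasing in each argument and homogeneous of degree one. Therefore $\frac{F(K-F)}K\le2\lambda\frac{X(m-X)}m$, and the lemma follows.
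\end{proof}

\begin{lemma}\label{lem:saturate}
With probability at least $1-n^{-\beta-3}$, we have $\rk_v(S_T)=\kappa_v$ for all $v\in V$.
\end{lemma}

\begin{proof}
Let $Y_t=K/f(S_t)-1$. Every neighbor of $w$ has rank $1$ at the start, so $f(S_0)=\Delta$. Since $K\le m\le n\Delta$, we have $Y_0\le n$.

Condition on $H_{t-1}$, and let $F=f(S_{t-1})$ and $Z=f(S_t)-F$. The function $g(A)=f(S_{t-1}\cup A)-F$ is monotone submodular. A single vertex $u$ raises only the ranks of its neighbors, each by at most $1$, so $g(\{u\})\le\Delta\le F$. By Lemma~\ref{lem:fresh}, we may apply Lemma~\ref{lem:reciprocal} to $Z=g(S_t\setminus S_{t-1})$. By Lemma~\ref{lem:drift}, the mean of $Z$ is at least $\mu_0=\frac{\phi F(K-F)}{40K}$, and $\mu_0\le F/40$. As $\mu/(2F+\mu)$ increases with $\mu$,
\[
\E[Y_{t-1}-Y_t\mid H_{t-1}]
=\frac KF\,\E\left[\frac Z{F+Z}\;\Big|\;H_{t-1}\right]
\ge\frac KF\cdot\frac{\mu_0}{2F+\mu_0}
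\ge\frac KF\cdot\frac{40\mu_0}{81F}
=\frac\phi{81}\,Y_{t-1}.
\]
Hence $\E[Y_T]\le ne^{-\phi T/81}\le n^{-\beta-5}$. The function $f$ takes integer values, so $Y_T>0$ implies $Y_T\ge1/K\ge n^{-2}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pull}]
Condition on a history $H_T$ in which $\rk_v(S_T)=\kappa_v$ for all $v$. By Lemma~\ref{lem:fresh} and Fact~\ref{fact:anchors}, in each round $t\in\{T+1,\dots,2T\}$ and given $H_{t-1}$, the vertices $u\notin S_{t-1}$ join independently, each with probability at least $\frac{\kappa_u}{3d_u}\ge\frac1{48T}$.

A {\em window} is a set of $T$ cyclically consecutive entries in the list of a vertex of degree at least $T$. There are at most $n^2$ windows, each consists of $T$ distinct vertices, and they do not depend on the offsets. The probability that a given window is disjoint from $S_{2T}$ is at most
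\[
\left(1-\frac1{48T}\right)^{T\cdot T}\le e^{-T/48}\le n^{-\beta-6}.
\]
We combine a union bound over the windows with Lemma~\ref{lem:saturate}. Except with probability $n^{-\beta-3}+n^{-\beta-4}\le n^{-\beta-2}$, every vertex has a neighbor in $S_T$ and every window meets $S_{2T}$.

Assume that both properties hold, and consider the rounds $2T+1,\dots,3T$. A vertex of degree less than $T$ calls all its neighbors. Any other vertex calls all members of some window, whatever its offset is. In both cases it calls a vertex of $S_{2T}$, which is informed by Fact~\ref{fact:correct}.
\end{proof}

\section{Quasirandom Push and Push--Pull}\label{sec:push}

For an interval $I$ of rounds, we write $s\to_I w$ if there are vertices $s=v_0,v_1,\dots,v_k=w$, with $k\ge0$, and rounds $t_1<\dots<t_k$ in $I$, such that $v_{i-1}$ calls $v_i$ in round $t_i$. In that case, a rumor known to $s$ before $I$ is pushed to $w$ by the end of $I$. The class of quasirandom schedules is closed under time reversal, which gives the following.

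\begin{lemma}\label{lem:reverse}
Suppose that $\delta\ge\min\{\Delta/2,\,8T\}$. Let $w$ be a vertex of degree $\Delta$, and let $I$ be an interval of $3T$ rounds. Each of the following events has probability at least $1-n^{-\beta-2}$:
\begin{itemize}
\item[(a)] under pull, a rumor known to $w$ before $I$ reaches all vertices by the end of $I$;
\item[(b)] $s\to_Iw$ for all $s\in V$.
\end{itemize}
\end{lemma}

\subsection{Regular graphs}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
A $d$-regular graph satisfies the degree condition, and all its vertices have maximum degree. The calls repeat with period $d$, so it suffices to consider the $d<n$ intervals of length $3T$ that begin in rounds $1,\dots,d$. We take a union bound in Lemma~\ref{lem:reverse}(b) over these intervals and the $n$ choices of $w$. With probability at least $1-n^{-\beta}$, we get $s\to_Iw$ for all $s,w\in V$ and all intervals $I$ of length $3T$. This is the claim for push. The claim for pull follows in the same way from part (a).
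\end{proof}

\subsection{Irregular graphs and the degree threshold}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix a vertex $w$ of degree $\Delta$. Apply Lemma~\ref{lem:reverse}(b) to the rounds $1,\dots,3T$, and Lemma~\ref{lem:reverse}(a) to the rounds $3T+1,\dots,6T$. By a union bound, both events hold with probability at least $1-2n^{-\beta-2}\ge1-n^{-\beta}$. In that case the rumor is pushed from any source to $w$, and is then pulled from $w$ by every vertex.
\end{proof}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. The graph has many pieces, each attached to the rest through $\Theta(\phi^{-1}\log n)$ gate vertices. With probability $1-\bigO(\phi)$, a gate spends a long initial period calling only into its own piece. With polynomially small probability all the gates of a piece do so, and there are enough pieces for this to happen somewhere.

\section*{Conclusion and Further Directions}

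One random offset per vertex suffices for the optimal conductance bound on all regular graphs, whatever the lists are. For push--pull on irregular graphs, a minimum degree of order $\phi^{-1}\log n$ is sufficient and, in the worst case, necessary. The proof shows that the round-by-round analysis of interleaved schedules can survive conditioning on the past, provided that the offsets are revealed slowly.

We do not know whether the quasirandom protocol satisfies comparable bounds in terms of vertex expansion on regular graphs. It would also be interesting to extend Theorem~\ref{thm:regular} to calls that fail independently. Lemma~\ref{lem:fresh} does not cover that setting, because a failed call to an anchor uses up the true offset of the caller.

\appendix

\section{Preliminaries: Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Grouping the terms by edges gives
\[
\cut(x)-\sigma(x)=\sum_{\{u,v\}\in E}(x_u-x_v)^2\ge0 .
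\]
For the second inequality, let $R\sim x$. As $G$ has no loops, $\cut(x)=\E[e(R)]$. Every set $R$ satisfies $e(R)\ge\phi\vol(R)(m-\vol(R))/m$, and therefore
\[
\cut(x)\ \ge\ \frac\phi m\Big(X(m-X)-\mathrm{Var}[\vol(R)]\Big).
\]
The variance equals $\sum_vd_v^2x_v(1-x_v)\le\Delta\,\sigma(x)$, and $\Delta\le|E|=m/2$. By the Cauchy--Schwarz inequality, $\sum_vd_vx_v^2\ge X^2/m$, so $\sigma(x)\le X(m-X)/m$. The variance is thus at most $X(m-X)/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reciprocal}]
We may assume $\mu>0$. Let $Z_u=g(R\setminus\{u\})$, which does not depend on whether $u\in R$. Monotonicity and submodularity give $0\le Z-Z_u\le F$ and $\sum_u(Z-Z_u)\le Z$. By the Efron--Stein inequality \cite[Chapter~3]{BLM13},
\[
\mathrm{Var}[Z]\le\sum_u\E[(Z-Z_u)^2]\le F\mu .
\]
Hence $\E[Z(F+Z)]\le\mu(2F+\mu)$. The lemma follows from the Cauchy--Schwarz inequality, in the form $\mu^2\le\E\big[\frac Z{F+Z}\big]\cdot\E[Z(F+Z)]$.
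\end{proof}

\section{Quasirandom Pull: Omitted Proofs}

\begin{proof}[Proof of Fact~\ref{fact:anchors}]
Since $P_t(v)$ is maximal, every member of $\Gamma(v)\cap S_{t-1}$ is at cyclic distance less than $2T$ from some anchor, possibly itself. Either $v$ has a single block, or all its blocks have at least $2T$ entries. In both cases, such a member lies in the block of that anchor or in a cyclically adjacent block. Hence $\rk_v(S_{t-1})\le b_v(S_{t-1})\le3|P_t(v)|$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:caps}]
We use that $y\le\lceil y\rceil\le2y$ for $y\ge\frac12$. If $\kappa_v\ge2$, then $\frac{d_v}{16T}>1$, so $\kappa_v\le\frac{d_v}{8T}$. This is (a). For (b), if $\delta\ge8T$, we take $\lambda=\frac1{16T}$. Otherwise, the hypothesis gives $\Delta\le2\delta<16T$. Then $\kappa_v=1$ for all $v$, and we take $\lambda=1/\Delta$.
\end{proof}

\section{Quasirandom Push and Push--Pull: Omitted Proofs}

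\subsection{Time reversal}

\begin{proof}[Proof of Lemma~\ref{lem:reverse}]
Let $I=\{a+1,\dots,a+3T\}$. The shifted offsets $r_v+a$ are independent and uniform, so (a) follows from Theorem~\ref{thm:pull}.

For (b), let $c=a+3T+1$. Define new lists $\pi'_v(j)=\pi_v(-j)$ and new offsets $r'_v=-r_v-c$, which are again independent and uniform. Then $\pi'_v(r'_v+t)=\pi_v(r_v+c-t)$. In other words, the rounds $1,\dots,3T$ of the new schedule are the rounds of $I$ in reverse order. By Theorem~\ref{thm:pull}, with probability at least $1-n^{-\beta-2}$, pull from $w$ under the new schedule informs every vertex $s$ in $3T$ rounds. For each $s$, there are then vertices $s=v_0,\dots,v_k=w$ and new rounds $3T\ge t'_1>\dots>t'_k\ge1$ such that $v_{i-1}$ calls $v_i$ in round $t'_i$. The original rounds $t_i=c-t'_i$ show that $s\to_Iw$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

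\paragraph{The graph.}
Let $q=64^h$ and $k=\ell h$, so that $k\le q^2$. Take a clique $C$ on $q^5$ vertices and $q^2$ disjoint {\em pieces}. Each piece is a complete bipartite graph between $k$ {\em gates} and $\ell q$ {\em inner} vertices. Join each gate to $q$ vertices of $C$, in such a way that no vertex of $C$ is joined to two gates. This is possible because $q^2\cdot k\cdot q\le q^5$. In the list of a gate, the inner neighbors are consecutive. All other lists are arbitrary.

We have $q^5\le n\le2q^5$, and so $\ln n\le22h$. The minimum degree is $k$, attained at the inner vertices.

\paragraph{Conductance.}
Consider any cut, and let $S$ be a side that contains $s\le q^5/2$ vertices of $C$. Suppose that $S$ contains $a$ gates and $i$ inner vertices. Let $e_1$, $e_2$ and $e_3$ count the cut edges inside $C$, between $C$ and the gates, and inside the pieces, respectively. Then
\[
e_1\ge sq^5/2,\qquad e_2\ge aq-s,\qquad e_3\ge ik-a\ell q .
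\]
Using these in reverse order, we obtain
\begin{align*}
\vol(S)&\le sq^5+(\ell+1)aq+ik
\ \le\ sq^5+(2\ell+1)aq+e_3\\
&\le s(q^5+2\ell+1)+(2\ell+1)e_2+e_3
\ \le\ 4e_1+(2\ell+1)e_2+e_3\ \le\ (2\ell+1)\,e(S).
\end{align*}
On the other hand, a single piece has $kq$ outgoing edges and volume $(2\ell+1)kq\le m/2$. Thus $\phi=\frac1{2\ell+1}$. As $\ell\ge6$, the minimum degree is $\ell h\ge\frac6{13\phi}\cdot\frac{\ln n}{22}\ge\frac{\ln n}{48\phi}$.

\paragraph{Broadcast time.}
We say that a gate is {\em closed} if no call in the first $q$ rounds uses an edge between the gate and $C$. The gate itself calls only inner vertices in these rounds with probability $\frac{\ell q-q+1}{(\ell+1)q}\ge1-\frac2\ell$. Each of its $q$ neighbors in $C$ has degree $q^5$, so the probability that one of them calls the gate is at most $q^{-3}\le\frac1\ell$. A gate is therefore closed with probability at least $1-\frac3\ell$. For different gates, these events depend on disjoint sets of offsets, and so they are independent.

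For $\ell\ge6$ we have $(1-\frac3\ell)^\ell\ge\frac1{64}$. Hence all the gates of a given piece are closed with probability at least $64^{-h}=1/q$. At least $q^2-1$ pieces do not contain the source. With probability at least $1-(1-1/q)^{q^2-1}\ge1-e^{1-q}$, one of them has all its gates closed. That piece is still uninformed after $q\ge\frac12n^{1/5}$ rounds. \qed

\section{Additional Results}

\subsection{Tight example for regular graphs}\label{app:diameter}

We adapt the standard subdivided expander (see \cite{CLP10}) so that it is regular. Let $G_0$ be a cubic graph on $n_0$ vertices whose conductance is at least an absolute constant $c>0$, and let $1\le\ell\le n_0$. Replace each edge by a chain of $\ell$ copies of $K_4$ minus an edge, linked through their vertices of degree two. The result is a cubic graph with $n=\Theta(\ell n_0)$ vertices and diameter $\Omega(\ell\log n_0)=\Omega(\ell\log n)$.

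Consider any cut, and let $S$ be a side that contains $s\le n_0/2$ vertices of $G_0$. Let $y$ be the number of chains, endpoints included, that meet both sides. Then $e(S)\ge y\ge3cs$. At most $3s/2$ chains lie entirely in $S$, so $|S|\le s+4\ell(3s/2+y)=\bigO(\ell\cdot e(S))$. It follows that $\phi=\Omega(1/\ell)$. The diameter, and with it the broadcast time of any protocol, is therefore $\Omega(\phi^{-1}\log n)$.

\end{document}
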